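# Label Propagation with Nonignorable Nonresponses: De-biasing by Effective Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

Label propagation is the Bayes predictor for a Gaussian field on a graph when the labelled vertices are chosen at random. It is biased when the chance of being labelled depends on the label, and inverse probability weights have no effect on an interpolant. We show that the bias is removed exactly by shifting each label before propagating it. The shift is the slope of the log response probability times the effective resistance from that vertex to the other labels. Under exponential tilting, we compute the risk of this predictor exactly. Its excess over the Bayes risk, integrated over the logarithm of the labelling odds, has a sharp bound that depends only on the tilt and the prior variances. On the planar grid, the shifted predictor is asymptotically Bayes optimal, while the risk of label propagation is of the order of the square of the Bayes risk.

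## 1 Introduction

Zhou et al. [1] study graph-based semi-supervised learning in which a vertex is labelled with a probability that depends on its own response. One of their examples is a road network with sensors at the busiest intersections. They model this by exponential tilting and correct a graph neural network by inverse probability weighting (IPW). The classical method with which their paper opens, label propagation [2], cannot be corrected in this way, because it has zero training loss whatever the weights. We ask how large its bias is, and what should replace IPW.

The closest literature concerns preferential sampling in geostatistics [3], where label propagation corresponds to kriging. There the Bayes predictor is computed by Monte Carlo [3, 4] or by a Laplace approximation [5]. Weighting methods adjust the fitted parameters and keep the usual kriging predictor [6, 7]. The nearest theoretical result is due to Lu et al. [8]. Using Campbell's theorem and Stein's lemma, they show that least squares has an asymptotic bias only in its intercept. Under exponential tilting this bias is the tilt times the marginal variance of the field. Their theory concerns parameter estimation, and we show that the same shift can be badly wrong for prediction. We know of no earlier exact bias correction for kriging in this setting, and no finite-sample comparison of a closed-form predictor with the Bayes risk.

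We propose resistance-shifted propagation (RSP) and prove the following.

- RSP is exactly unbiased for every graph and every smooth response mechanism (Theorem 3.1).
- Under exponential tilting, its risk has an exact formula (Theorem 3.2). Its regret obeys bounds with no dependence on the size of the graph (Theorem 3.3).
- When labels are sparse, RSP needs only the scalar tilt, and not the feature-dependent part of the response model (Proposition 3.4).
- On the planar grid we find the Bayes risk with its leading constant, and RSP attains it. Label propagation misses it by an unbounded factor. With sufficiently few labels, so does every weighted average of the labels (Theorem 4.1).

## 2 Model Description

The graph has vertex set $V=\{0\}\cup U$, where $U=\{1,\dots,N\}$ and $0$ is a test vertex whose label is withheld. We use the following notation.

(i) The responses are $Y=(y_j)\sim N(\mu,\Sigma)$, with $\Sigma$ positive definite and $\kappa=\max_j\Sigma_{jj}$. The mean $\mu$ is arbitrary. It may be the output of a graph neural network, as in [9].

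(ii) We call $\Sigma$ a *graph prior* if $\Sigma^{-1}=\mathrm{diag}(d_j)-A$, where $A=(a_{jk})$ is a weighted adjacency matrix and $d_j\ge\sum_k a_{jk}$. This is the Laplacian field of [2], with the surplus in $d_j$ acting as an edge to a grounded vertex. The associated random walk moves from $j$ to $k$ with probability $a_{jk}/d_j$, and is otherwise killed.

(iii) For a fixed set $S\subset U$, let $C_S$ be the covariance of $Y$ given $Y_S$, and let $v(S)=C_S(0,0)$. Let $H_S(i,j)$ be the coefficient of $y_j$ in $E(y_i\mid Y_S)$. For a graph prior, $H_S(i,j)$ is the probability that the walk from $i$ first meets $S$ at $j$, and $d_jC_S(i,j)$ is its expected number of visits to $j$ before meeting $S$.

(iv) Given $Y$, the indicators $r_j\sim\mathrm{Bernoulli}(\pi_j)$, $j\in U$, are independent, where $\pi_j=\pi_j(y_j)$. We observe $R=\{j:r_j=1\}$ and $Y_R$. Except in Theorem 3.1, we use the tilting model of [1],
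$$\frac{\pi_j}{1-\pi_j}=\exp(\alpha+h_j+\phi y_j). \tag{1}$$
The $h_j$ are arbitrary numbers determined by the features, and $\alpha$ controls the label rate.

(v) For $j\in R$, put $H_j=H_R(0,j)$ and $s_j=C_{R\setminus j}(j,j)$. For a graph prior, $s_j$ is the effective resistance from $j$ to the other labelled vertices and the ground.

Label propagation is the predictor
$$\widehat y=\mu_0+\sum_{j\in R}H_j(y_j-\mu_j).$$
For a predictor $f$, write $\mathrm{Risk}(f)=E(f-y_0)^2$, averaging over both $Y$ and $R$. The Bayes predictor is $y^*=E(y_0\mid R,Y_R)$. The regret of $f$ is $\mathrm{Reg}(f)=\mathrm{Risk}(f)-\mathrm{Risk}(y^*)=E(f-y^*)^2$. We treat the model parameters as given and do not study their estimation.

## 3 Estimation

All proofs are in the supplementary material.

### 3.1 Unbiasedness

**Definition 3.1.** *Let $\psi_j=\pi_j'(y_j)/\pi_j(y_j)$. The RSP predictor is*
$$\widetilde y=\mu_0+\sum_{j\in R}H_j\,(y_j-s_j\psi_j-\mu_j). \tag{2}$$
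*Under (1), $\psi_j=\phi(1-\pi_j)$.*

**Theorem 3.1.** *Let $\Sigma$ be arbitrary, and let each $\pi_j:\mathbb R\to(0,1)$ have a bounded continuous derivative. Then $E(\widetilde y-y_0)=0$. Equivalently, the bias of label propagation is $E\sum_{j\in R}H_js_j\psi_j$.*

The bias arises because label propagation ignores the evidence carried by the unlabelled vertices. The theorem expresses that evidence through the labelled vertices alone.

### 3.2 Risk

Let $\mathcal V(\alpha)=Ev(R)$. This is the average error variance that would be reported if missingness were ignorable. For distinct $j,k\in R$, write $c_{ab}=C_{R\setminus\{j,k\}}(a,b)$ for $a,b\in\{0,j,k\}$, and let $\rho_{jk}=c_{jk}/\sqrt{c_{jj}c_{kk}}$ be the partial correlation. Summing over ordered pairs, define
$$\langle F_{jk}\rangle=E\sum_{j\ne k\in R}(1-\pi_j)(1-\pi_k)F_{jk},$$
$$T_0=E\sum_{j\in R}\pi_j(1-\pi_j)H_j^2s_j^2,\qquad T_1=E\sum_{j\in R}(1-\pi_j)H_j^2s_j^2,\qquad T_2=\langle c_{0j}c_{0k}\rho_{jk}^2\rangle .$$

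**Theorem 3.2.** *Under (1), for every $\Sigma$,*
$$\mathrm{Risk}(\widetilde y)=\mathcal V+\phi^2(T_0+T_2),\qquad \mathrm{Risk}(y^*)\ge\mathcal V-\phi^2(T_1-T_0). \tag{3}$$
*Hence $\mathrm{Reg}(\widetilde y)\le\phi^2(T_1+T_2)$.*

These terms can be bounded without any assumption on the geometry of the graph.

**Theorem 3.3.** *Under (1), for every graph prior and all $\mu$, $h$ and $\phi$,*
$$\mathrm{Reg}(\widetilde y)\le4\phi^2\kappa\,\{\mathcal V(\alpha-\log2)-\mathcal V(\alpha)\}\quad\text{for every }\alpha, \tag{4}$$
$$\int_{-\infty}^{\infty}\mathrm{Reg}(\widetilde y)\,d\alpha\le2\phi^2\kappa\,\Sigma_{00}. \tag{5}$$
*The constant 2 in (5) cannot be lowered. For an arbitrary $\Sigma$, (5) holds with its right side multiplied by $\Lambda=\kappa/\lambda_{\min}(\Sigma)$.*

By (4), the regret is controlled by the cost of halving the labelling odds. By (5), it exceeds $\epsilon$ only on a set of $\alpha$ of length at most $2\phi^2\kappa^2/\epsilon$, however large the graph is. The last statement covers the regression model of [1] with a fixed embedding and a Gaussian prior on the output layer. With noise variance $\sigma^2$, that model has $\Lambda\le\kappa/\sigma^2$.

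### 3.3 Algorithm

RSP takes three steps and needs no imputation or sampling.

1. Compute $s_j=1/(\Sigma_{RR}^{-1})_{jj}$, the leave-one-out variance [10].
2. Replace each observed $y_j$ by $y_j-s_j\psi_j$.
3. Run label propagation once. The same shifted labels serve all test vertices.

With sparse labels we may drop the factor $1-\pi_j$ and use
$$\check y=\widehat y-\phi\sum_{j\in R}H_js_j,$$
which involves neither $\alpha$ nor $h$.

**Proposition 3.4.** *For a graph prior, let $\varepsilon=\max_{j\in U}\exp(\alpha+h_j+\phi\mu_j+2\phi^2\Sigma_{jj})$. Then*
$$E(\check y-\widetilde y)^2\le\phi^2\kappa^2\varepsilon^2,\qquad |E(\widehat y-y_0)|\ge\frac{|\phi|(1-\varepsilon)}{\max_jd_j}\,E\sum_{j\in R}H_j.$$

## 4 Examples

We work out two graphs analytically. In both, $\mu=0$ and $h=0$.

### 4.1 Complete Graph

The matrix $\Sigma=I+\mathbf 1\mathbf 1^T$ is a graph prior with $d_j<1$ and $H_j=1/(|R|+1)$. Suppose that $-\log N\le\alpha\le-1-4\phi^2$, so that $\varepsilon\le e^{-1}$.

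By symmetry, at least half of the $\phi y_j$ are nonnegative with probability at least $1/2$. On that event, $P(R=\emptyset\mid Y)\le(1+\sum_je^{\alpha+\phi y_j})^{-1}\le2/3$. Hence $E\sum_jH_j\ge1/12$, and Proposition 3.4 gives a bias of size at least $|\phi|/20$. Regret is at least the squared bias, so
$$\int\mathrm{Reg}(\widehat y)\,d\alpha\ge\frac{\phi^2(\log N-1-4\phi^2)}{400},\qquad\text{whereas}\qquad\int\mathrm{Reg}(\widetilde y)\,d\alpha\le8\phi^2 .$$

### 4.2 Planar Grid

Let $\mathbb B(m)=\{x\in\mathbb Z^2:|x|<m\}$, using the maximum norm. As an idealized road network, take $V=\mathbb B(L)$ and $\Sigma^{-1}=4I-A$, with nearest-neighbour edges and the test vertex at the origin. Below, $\pi$ without a subscript is the usual constant.

**Theorem 4.1.** *Fix $\phi$ with $0<\phi^2<4\pi$, and put $\zeta=2+\phi^2/(4\pi)$. Let $L\to\infty$ with $-\alpha/\log L\to\theta\in(0,\zeta)$, and define*
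$$v_*=\frac{2|\alpha|}{8\pi+\phi^2}.$$

*(a) The risks of $y^*$, $\widetilde y$ and $\check y$ are all $(1+o(1))v_*$.*

*(b) $(\widehat y-y_0)/v_*\to\phi$ in $L^2$, so $\mathrm{Risk}(\widehat y)=(1+o(1))\phi^2v_*^2$. If each label is first lowered by the marginal shift $\phi\Sigma_{jj}$, the risk is still of order $v_*^2$.*

*(c) If $\theta>2$, every predictor that lies between the smallest and the largest observed label has risk at least $(1-o(1))(\theta-2)^2\phi^{-2}\log^2L$.*

Predicting zero has risk $(2\pi)^{-1}\log L+O(1)$. An arbitrarily small tilt therefore makes label propagation worse, by an unbounded factor, than discarding the labels. Part (c) includes normalized IPW averages with the true response probabilities.

The reason is that the labels are essentially sampled from the Liouville measure of the Gaussian free field, which concentrates on extreme values of the field. The exponent $\zeta$ is the usual scaling exponent of that measure, and $\phi^2<4\pi$ is its $L^2$ phase [11]. We make no claim about the grid for larger tilts.

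---

# Supplementary Material: Theorem Proofs

The tools are Stein's Gaussian integration by parts, a Bernoulli form of the Mecke formula, and the Margulis–Russo formula. Integrating over the observation rate is in the spirit of Montanari's pinning lemma [12].

## S.1 Lemma and proof

For distinct $j,k\in R$, put
$$b_j=C_{R\setminus j}(0,j),\quad u_j=H_j\sqrt{s_j},\quad \delta_j=v(R\setminus j)-v(R),\quad \eta_{jk}=v(R\setminus\{j,k\})-v(R).$$

**Lemma S.1.** *For every $\Sigma$ and every fixed $R$:*

*(a) $b_j=H_js_j$ and $\delta_j=u_j^2$.*

*(b) $(c_{0j}-b_j)(c_{0k}-b_k)=c_{0j}c_{0k}\rho_{jk}^2$.*

*(c) $\eta_{jk}-\delta_j-\delta_k=\rho_{jk}^2\eta_{jk}+2\rho_{jk}u_ju_k$, and $|c_{0j}c_{0k}|\le\kappa\eta_{jk}$.*

**Proof.** The variable $y_0-\sum_{l\in R}H_ly_l$ is independent of $Y_R$. Taking covariances given $Y_{R\setminus j}$ proves (a). Gaussian conditioning on $y_k$ gives $b_j=c_{0j}-c_{0k}c_{jk}/c_{kk}$, which proves (b).

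Taking variances given $Y_{R\setminus\{j,k\}}$ gives $\eta_{jk}=H_j^2c_{jj}+H_k^2c_{kk}+2H_jH_kc_{jk}$. Since $s_j=c_{jj}(1-\rho_{jk}^2)$,
$$(1-\rho_{jk}^2)\eta_{jk}=u_j^2+u_k^2+2\rho_{jk}u_ju_k .$$
This is the identity in (c). Finally, $c_{0j}^2/c_{jj}=v(R\setminus\{j,k\})-v(R\setminus k)\le\eta_{jk}$ and $c_{jj}\le\kappa$, and likewise for $k$. ∎

## S.2 Proof of Theorem 3.1

For fixed $S$, let $e_S=y_0-E(y_0\mid Y_S)$ and $p_S=P(R=S\mid Y)=\prod_{j\in S}\pi_j\prod_{j\in U\setminus S}(1-\pi_j)$. Then $y_0-\widehat y=e_R$. Also $\mathrm{Cov}(e_S,y_j)=C_S(0,j)$, which vanishes for $j\in S$. Gaussian integration by parts gives
$$E(e_SF)=E(D_SF),\qquad D_S=\sum_{j\in V\setminus S}C_S(0,j)\,\partial_j . \tag{6}$$
This also holds conditionally on $Y_S$.

We have $\partial_0p_S=0$, and $\partial_jp_S=-\psi_jp_{S\cup j}$ for $j\in U\setminus S$. Therefore
$$Ee_R=\sum_SE(e_Sp_S)=-\sum_S\sum_{j\in U\setminus S}C_S(0,j)E(\psi_jp_{S\cup j})=-E\sum_{j\in R}b_j\psi_j.$$
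Lemma S.1(a) completes the proof. ∎

## S.3 Proof of Theorem 3.2

Under (1), for distinct $j,k\in U\setminus S$,
$$\partial_jp_S=-\phi\pi_jp_S,\qquad \partial_j^2p_S=\phi^2\pi_j(2\pi_j-1)p_S,\qquad\partial_j\partial_kp_S=\phi^2\pi_j\pi_kp_S.$$
Sums over unlabelled vertices become sums over labelled ones through
$$\pi_jp_S=(1-\pi_j)p_{S\cup j}. \tag{7}$$

**Part (i): the risk of RSP.** Write $y_0-\widetilde y=e_R+\phi J$, where $J=\sum_{j\in R}(1-\pi_j)b_j$. Since $D_Se_S=v(S)$, two applications of (6) give $E(e_S^2p_S)=v(S)Ep_S+E(D_S^2p_S)$. Summing over $S$ and using (7),
$$Ee_R^2=\mathcal V+\phi^2E\sum_{j\in R}(1-\pi_j)(2\pi_j-1)b_j^2+\phi^2\langle c_{0j}c_{0k}\rangle.$$
On $\{R=S\}$, the variable $J$ depends only on $Y_S$. So (6) and (7) give
$$E(e_RJ)=-\phi\langle c_{0j}b_k\rangle.$$
Expanding the square gives
$$EJ^2=E\sum_{j\in R}(1-\pi_j)^2b_j^2+\langle b_jb_k\rangle .$$
In $E(e_R+\phi J)^2$, the single sums add up to $\phi^2T_0$. By symmetry in $j$ and $k$, the double sums add up to $\phi^2\langle(c_{0j}-b_j)(c_{0k}-b_k)\rangle$. This equals $\phi^2T_2$ by Lemma S.1(b).

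**Part (ii): the Bayes risk.** We use a Cramér–Rao argument. Let
$$M_S=e_S+\phi\sum_{j\in U\setminus S}C_S(0,j)\pi_j.$$
By (6), $E(M_SFp_S\mid Y_S)=E(p_SD_SF\mid Y_S)$. Taking $F=1$, $e_S$ and $M_S$ in turn, and using (7) for the last, we obtain
$$E(M_R\mid R,Y_R)=0,\qquad E(M_Re_R)=\mathcal V,\qquad EM_R^2=\mathcal V+\phi^2(T_1-T_0). \tag{8}$$
The first two identities give $E\{M_R(y_0-y^*)\}=\mathcal V$. Expanding $E(y_0-y^*-M_R)^2\ge0$ gives $\mathrm{Risk}(y^*)\ge2\mathcal V-EM_R^2$. ∎

## S.4 Proof of Theorem 3.3

**Part (i): a differential inequality.** The function $E\{v(R)\mid Y\}$ is multilinear in the $\pi_j$, and $\partial_\alpha\pi_j=\pi_j(1-\pi_j)$. Differentiating once and twice,
$$-\mathcal V'=E\sum_{j\in R}(1-\pi_j)\delta_j,\qquad \mathcal V''=\langle\eta_{jk}-\delta_j-\delta_k\rangle-E\sum_{j\in R}(1-\pi_j)(1-2\pi_j)\delta_j .$$
By Lemma S.1,
$$T_1\le-\kappa\mathcal V',\qquad T_2\le\kappa\langle\rho_{jk}^2\eta_{jk}\rangle=\kappa\langle\eta_{jk}-\delta_j-\delta_k\rangle-2\kappa\langle\rho_{jk}u_ju_k\rangle.$$
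Put $z_j=(1-\pi_j)u_j$ for $j\in R$. Adding the two bounds gives
$$T_1+T_2\le\kappa\Big\{\mathcal V''+2E\Big(\sum_jz_j^2-\sum_{j\ne k}\rho_{jk}z_jz_k\Big)\Big\}.$$

For a graph prior, all $\rho_{jk}$ and $z_j$ are nonnegative, so the quadratic form is at most $\|z\|^2$. In general its matrix is $\mathrm{diag}(s)^{1/2}\Sigma_{RR}^{-1}\mathrm{diag}(s)^{1/2}$, which has norm at most $\Lambda$. Also $E\|z\|^2\le-\mathcal V'$. Hence
$$\mathrm{Reg}(\widetilde y)\le\phi^2\kappa\,(\mathcal V''-2\Lambda\mathcal V'), \tag{9}$$
where $\Lambda$ may be replaced by $1$ for a graph prior.

We have $0\le\mathcal V\le\Sigma_{00}$, and $|\mathcal V'|\le\kappa\sum_jE\{\pi_j(1-\pi_j)\}\to0$ as $\alpha\to\pm\infty$. Integrating (9) proves (5) and its version for arbitrary $\Sigma$.

**Part (ii): the bound at a fixed label rate.** For a graph prior,
$$v(S)=d_0^{-1}\sum_\omega P(\omega)\,1\{\omega\text{ avoids }S\},$$
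where $\omega$ ranges over finite paths from $0$ to $0$ and $P(\omega)$ is the product of the transition probabilities. Let $X_j$ be independent standard exponential variables. Then
$$P(\omega\text{ avoids }R\mid Y)=E_X\exp\Big(-e^\alpha\sum_{j}X_je^{h_j+\phi y_j}\Big),$$
where the sum is over the distinct vertices of $\omega$ in $U$. Thus $\mathcal V(\alpha)=\int\exp(-e^\alpha q)\,\nu(dq)$ for a finite positive measure $\nu$ on $[0,\infty)$.

With $x=e^\alpha q$, we get $\mathcal V''-2\mathcal V'=\int(x^2+x)e^{-x}d\nu$. For $x\ge0$,
$$x^2+x\le2x+x^2/2+x^3/12\le4(e^{x/2}-1).$$
The integral is therefore at most $4\int(e^{-x/2}-e^{-x})\,d\nu$, which proves (4).

**Part (iii): sharpness.** Take the graph prior $\Sigma=\sigma^2I+\mathbf 1\mathbf 1^T$ with $\mu=0$ and $h=0$, and let $p=e^\alpha/(1+e^\alpha)$. The first identity in (8) gives
$$(y^*-\widetilde y)/\phi=J-\sum_{j\in U\setminus R}C_R(0,j)\,E(\pi_j\mid R,Y_R).$$
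Let $\phi\to0$ and then $\sigma\to0$. The right side tends to $-Np$ if $R=\emptyset$, to $1-p$ if $|R|=1$, and to $0$ otherwise. Hence
$$\mathrm{Reg}(\widetilde y)/\phi^2\to N^2p^2(1-p)^N+Np(1-p)^{N+1}.$$
The integral of this limit against $d\alpha=dp/\{p(1-p)\}$ is $2N/(N+1)$. Since $\kappa\Sigma_{00}\to1$, Fatou's lemma and $N\to\infty$ finish the proof. ∎

## S.5 Proof of Proposition 3.4

We may assume $\phi\ne0$. Fix $j$, and let $\lambda=\exp(\alpha+h_j+\phi y_j)$ and $F=E\{H_{R\cup j}(0,j)\mid y_j\}/(1+\lambda)$.

The entries of $\Sigma$ are nonnegative, so raising $\lambda$ stochastically enlarges $R\setminus j$. The hitting probability $H_{S\cup j}(0,j)$ decreases in $S$. Thus $F$ is nonincreasing in $\lambda$. Chebyshev's association inequality, applied under the law weighted by $\lambda$, gives
$$E(r_jH_j\pi_j^2)\le E(\lambda^3F)\le\frac{E\lambda^3}{E\lambda}E(\lambda F)\le\varepsilon^2E(r_jH_j).$$

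Now $\widetilde y-\check y=\phi\sum_{j\in R}H_js_j\pi_j$ and $\sum_jH_j\le1$, so the Cauchy–Schwarz inequality proves the first claim. It also gives $E\sum_jH_j\pi_j\le\varepsilon E\sum_jH_j$. The second claim follows from Theorem 3.1 and $s_j\ge1/d_j$. ∎

## S.6 Proof of Theorem 4.1

Put $g=1/(2\pi)$, $\gamma^2=g\phi^2<2$, $t=\log L$, $\tau=t^{0.4}$ and $\ell_0=e^{|\alpha|/\zeta}$. Then $\zeta=2+\gamma^2/2$ and $v_*=g\log\ell_0\asymp t$. Constants, including $c>0$, may depend on $\phi$ and $\theta$. An event is *negligible* if its probability is smaller than every negative power of $t$.

We use two standard facts.

**(F1)** Let $G_m$ be the inverse of $4I-A$ on $\mathbb B(m)$, extended by zero. It increases with $m$, and
$$G_m(x,x')=g\log\frac{m}{1+|x-x'|}+O(1)\qquad\text{for }x,x'\in\mathbb B(m/2).$$
This follows from the asymptotics of the potential kernel [13, Sections 4.4 and 4.6]. In particular $\kappa=O(t)$.

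**(F2)** If $B\subset V$ is a translate of $\mathbb B(m)$, then $y=\bar y^B+\xi^B$ on $B$. Here $\bar y^B$ is the harmonic extension of the values on the outer boundary of $B$. The centred Gaussian field $\xi^B$ is independent of $Y_{V\setminus B}$, and its covariance is the translate of $G_m$. This is the Markov property [11, Chapter 1].

The next lemma says that the labels near the origin are well separated, yet numerous enough to trap the walk.

**Lemma S.2.** *Outside a negligible event, there is a random $m=\ell_0\exp\{O(t^{0.55})\}$ such that:*

*(E1) Distinct points of $(R\cap\mathbb B(m))\cup\{0\}$ are at distance at least $me^{-O(\tau)}$, and $\pi_j\le t^{-2}$ for all $j\in R\cap\mathbb B(m)$.*

*(E2) From every $x\in\mathbb B(m/2)$, the walk visits three distinct labelled vertices before leaving $x+\mathbb B(m/2)$, with probability at least $1-L^{-10}$.*

**Proof.** *Step 1: the local scale.* Let $m_1=\ell_0\exp(t^{0.6})$ and $Z=\bar y_0^{\mathbb B(m_1)}$. By (F1), (F2) and $\theta<\zeta$,
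$$\mathrm{Var}\,Z=g\log(L/m_1)+O(1)\asymp t,\qquad \mathrm{Cov}(y_x,Z)=\mathrm{Var}\,Z+O(1)\quad\text{for }x\in\mathbb B(m_1/2).$$
The event $|Z|>t^{0.55}$ is negligible. For the rest of this proof, condition on a value of $Z$ with $|Z|\le t^{0.55}$. On $\mathbb B(m_1/2)$ the field then has mean $Z+O(1)$ and covariance $g\log\{m_1/(1+|x-x'|)\}+O(1)$. Property (F2) still holds there, because $Z$ depends only on values outside $\mathbb B(m_1)$.

Define $\ell$ by $\ell^{-\zeta}=e^{\alpha+\phi Z}$, and put $w=\lceil\ell e^\tau\rceil$ and $m=wt^4$. Then $m=o(m_1)$. Let $B\subset\mathbb B(m_1/2)$ be a box of radius at least $w$, and let $x$ lie in the concentric box of half the radius. Then $\bar y_x^B$ has mean $Z+O(1)$ and variance $O(t^{0.6})$, so
$$P\{|\phi(\bar y^B_x-Z)|>\tau\}\le2\exp(-ct^{0.2}). \tag{10}$$

*Step 2: separation.* Let $Z'=\bar y_0^{\mathbb B(2m)}$ and $\mathcal A=\{|\phi(Z'-Z)|\le\tau\}$. The complement of $\mathcal A$ is negligible by (10).

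For $x\in\mathbb B(m)$, both $\mathrm{Cov}(y_x,Z')$ and $\mathrm{Var}\,Z'$ equal $g\log(m_1/m)+O(1)$. So $y_x-Z'$ has mean $O(1)$ and covariance $g\log\{m/(1+|x-x'|)\}+O(1)$. On $\mathcal A$ we have $\pi_x\le e^{O(\tau)}m^{-\zeta}e^{\phi(y_x-Z')}$. Gaussian exponential moments now give, for $x,x'\in\mathbb B(m)\setminus\{0\}$,
$$E(\pi_x1_{\mathcal A})\le e^{O(\tau)}m^{-2},\qquad E(\pi_x\pi_{x'}1_{\mathcal A})\le e^{O(\tau)}m^{-4}\Big(\frac m{1+|x-x'|}\Big)^{\gamma^2}.$$

For $1/m\le\beta\le1$, the expected number on $\mathcal A$ of pairs in $(R\cap\mathbb B(m))\cup\{0\}$ within distance $\beta m$ is thus at most $e^{O(\tau)}\beta^{2-\gamma^2}$. Take $\beta=e^{-K\tau}$ with $K$ a large constant.

The case $x=x'$ bounds the expectation on $\mathcal A$ of $\sum_{j\in R\cap\mathbb B(m)}\pi_j$ by $e^{O(\tau)}m^{\gamma^2-2}\le L^{-c}$. Markov's inequality proves (E1).

*Step 3: occupied cells.* Call the boxes $z+\mathbb B(w)\subset\mathbb B(m)$ with $z\in2w\mathbb Z^2$ *cells*, and call $z+\mathbb B(w/2)$ the *core* of the cell. There are $O(t^8)$ cells, and no two are adjacent.

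Call a vertex $x\ne0$ in the core of a cell $B$ *good* if $\phi\bar y^B_x\ge\phi Z-\tau$. By (10) and Markov's inequality, outside a negligible event at least half of every core is good. Condition on the field off the cells, and suppose that this holds. Labels in different cells are now independent.

A good vertex has labelling odds at least $w^{-\zeta}\exp(\phi\xi_x^B)$. Let $M$ be the sum of these lower bounds over the good vertices of one core. By (F1) and $\gamma^2<2$, we have $EM\ge c$ and $EM^2=O(1)$. Given the whole field, the core has no label with probability at most $1/(1+M)$. The Paley–Zygmund inequality shows that each core contains a label with probability at least $c$.

*Step 4: trapping.* Fix $x\in\mathbb B(m/2)$ and a large integer $K$, and run an independent walk from $x$. For $1\le i\le t^3$, let $x_i$ be its position when it first reaches distance $4Kiw$ from $x$. Let $B_i$ be a cell whose centre is within distance $w$ of $x_i$. These cells are distinct.

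Let $z_i$ be the first labelled vertex of the core of $B_i$ in a fixed order, if there is one. Trial $i$ succeeds if $z_i$ exists and the walk, continued from $x_i$, hits it before leaving $x_i+\mathbb B(Kw)$. Each trial ends before the next begins, and all take place inside $x+\mathbb B(m/2)$.

Given $z_i$, the hitting probability is
$$\frac{G_{Kw}(0,z_i-x_i)}{G_{Kw}(z_i-x_i,z_i-x_i)}\ge\frac ct,$$
by (F1) with $K$ large. Each trial examines a new cell, so it succeeds with probability at least $c/t$ given the earlier trials. Under the joint law of labels and walk, fewer than three successes therefore occur with probability at most $e^{-ct^2}$. By Markov's inequality and a union bound over $x$, (E2) fails with probability at most $4L^{12}e^{-ct^2}$. ∎

**Consequences of the lemma.** Work on the event of Lemma S.2. If $S$ is $R$ with at most two vertices removed, then (E2) and the strong Markov property give
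$$C_S(x,x')\le G_{m/2}(0,x'-x)+\kappa L^{-10}\qquad\text{for }x\in\mathbb B(m/2),\ x'\in V. \tag{11}$$
Let $R_0=R\cap\mathbb B(m/2)$. Combining (11) with (E1), (E2) and (F1), we have, uniformly over distinct $j,k\in R_0$,
$$v(R)\le v_*+o(t),\qquad s_j=v_*+o(t),\qquad c_{jk}=O(\tau),\qquad\sum_{l\in R_0}H_l\ge1-L^{-10}. \tag{12}$$
The lower bound on $s_j$ uses a box around $j$ of radius $me^{-O(\tau)}$ that contains no other label. It also follows that $E\sum_{j\in R}H_j\pi_j=O(t^{-2})$.

**Part (a): upper bound.** For distinct $j,k\in R$, let $p_{kj}=H_{R\setminus k}(k,j)$, so that $\sum_{j}p_{kj}\le1$. Splitting the walk at its first visit to $R$ gives $c_{0j}/c_{jj}=H_{R\setminus k}(0,j)=H_j+H_kp_{kj}$. Hence
$$c_{0j}c_{0k}\rho_{jk}^2=c_{jk}^2\,(H_j+H_kp_{kj})(H_k+H_jp_{jk}),$$
and
$$\sum_{j\ne k}(H_j+H_kp_{kj})(H_k+H_jp_{jk})\le2\sum_{j\ne k}H_jH_k+2\sum_jH_j^2\le2 .$$
The sum inside $T_2$ is therefore always at most $2\kappa^2$.

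On the event of the lemma, pairs in $R_0$ contribute $O(\tau^2)$ by (12). All other pairs together contribute $O(\kappa^2L^{-6})$, by (11) with $x=0$. So $T_2=O(t^{0.8})$. Also $T_0\le\kappa^2E\sum_jH_j\pi_j=O(1)$ and $\mathcal V\le v_*+o(t)$.

Theorem 3.2 now gives $\mathrm{Risk}(\widetilde y)\le v_*+o(t)$. The same bound holds for $\check y$, because $E(\check y-\widetilde y)^2\le\phi^2\kappa^2E\sum_jH_j\pi_j=O(1)$.

**Part (a): lower bound.** Let $B=\mathbb B(\ell_0\exp(-t^{0.6}))$. By (E1), $P(R\cap B\ne\emptyset)\to0$. By (F1), $\sigma^2:=\mathrm{Var}\,\xi_0^B=v_*+o(t)$.

Let $f$ be the value that $y^*$ takes when the labels in $B$ are deleted from the data. By (F2), $y_0-f$ is the sum of $\xi_0^B$ and an independent variable. Shifting a centred normal variable stochastically increases its absolute value. So for every fixed $K$,
$$\frac{\mathrm{Risk}(y^*)}{\sigma^2}\ge E\min\Big\{\frac{(y_0-f)^2}{\sigma^2},K\Big\}-KP(R\cap B\ne\emptyset)\ge E\min(\chi_1^2,K)-o(1).$$
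Letting $K\to\infty$ completes (a).

**Part (b).** We have $\widehat y-\widetilde y=\phi\sum_{j\in R}H_js_j(1-\pi_j)$. This is always $O(t)$. By (12) and (E1), it equals $\phi v_*+o(t)$ outside a negligible event. Together with (a), this proves the $L^2$ limit.

Similarly, $\sum_{j\in R}H_j\Sigma_{jj}=gt+o(t)$ outside a negligible event. The marginal shift therefore leaves an error of $\phi(v_*-gt)+o(t)$ in $L^2$. This is of order $t$, because $v_*/(gt)\to\theta/\zeta<1$.

**Part (c).** Fix $0<\epsilon<\theta-2$. The expected number of labelled vertices with $\phi y_j\le(\theta-2-\epsilon)t$ is at most $4L^2e^{\alpha+(\theta-2-\epsilon)t}$, which tends to zero. By (E2), $R\ne\emptyset$ with probability tending to one.

A predictor $f$ within the range of the observed labels thus satisfies $\phi f>(\theta-2-\epsilon)t$ with probability tending to one. Since $y_0=O_P(\sqrt t)$, letting $\epsilon\to0$ proves the claim. ∎
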